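\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dom}{dom}

\title{A short convergence proof for random coordinate descent\\
in structured nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Patrascu and Necoara analyzed random coordinate descent for the sum of a smooth
nonconvex function and a separable convex function, with and without a linear
equality constraint. They showed that accumulation points are almost surely
stationary and that a squared optimality measure has rate $O(1/k)$ in
expectation. We give a short, self-contained proof of these results. In the
constrained case one explicit formula distributes the full proximal gradient step
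among the pairs of blocks, and the key estimate follows from the definition of
convexity. Elementary vectors, the conformal realization theorem and
supermartingales are not needed. The proof also allows the convex term to be
block separable rather than coordinatewise separable, and its main bound is
attained.
\end{abstract}

\section{Introduction}

Random coordinate descent is attractive in high dimension because an iteration
changes only a few variables. Its complexity was established by Nesterov
\cite{Nes12} for smooth convex problems and by Richt\'arik and Tak\'a\v{c}
\cite{RT} for composite convex problems. Nonconvex composite problems were treated
by Lu and Xiao \cite{LX} and by Patrascu and Necoara \cite{PN}. The latter paper
also allows a constraint $a^Tx=b$, which is maintained by moving two blocks at a
time. This is the difficult case: one has to show that the pairs of blocks,
together, make as much progress as a full proximal gradient step.

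Comparisons between small and full steps appear in the work of Hush and Scovel
\cite{HS} and List and Simon \cite{LS} on support vector machines; see also
\cite{Beck}. For composite objectives, Tseng and Yun \cite{TY} combine
Rockafellar's conformal realization of a vector by elementary vectors \cite{Roc69}
with a superadditivity lemma for coordinatewise separable convex functions. The
analyses of random pairs in \cite{NP,PN} import both results. To obtain almost
sure convergence, \cite{PN} adds a supermartingale theorem, a proof that the steps
vanish, and a two-sided estimate of the model value based on a second conformal
realization. The later analysis of $q$ random coordinates in \cite{GSS} follows
the same plan. Conformal realizations are also used for the greedy
Gauss--Southwell-$q$ rule with bounds in \cite{Ram}, and the convex nonsmooth
analysis in \cite{Red} again assumes coordinatewise separability.

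Our starting point is that a greedy method needs a decomposition of the full step
with few terms, since it uses only one of them. A random method averages over all
pairs, so the number of terms does not matter. We may therefore let each block that
increases $a^Tx$ trade with every block that decreases it, in proportion to their
contributions. This decomposition has a closed form, and it only rescales each
block of the step.

The proportional weights are classical: they represent a zero-mean distribution as
a mixture of two-point zero-mean distributions, as in the Skorokhod embedding (see
\cite{Pin} for such representations). Measuring progress by the decrease of the
full model is also standard \cite{TY,PN}; this decrease is the gap between the
objective and its forward-backward envelope \cite{LTP}. We claim no novelty for
these tools or for the routine arguments of Section~\ref{sec:unc}. To our
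knowledge, the new step is the blockwise use of these weights in
Lemma~\ref{lem:pairs}.

\medskip
\noindent\textbf{Contribution.}
\begin{enumerate}
\item[(a)] We prove the main results of \cite{PN}, namely asymptotic convergence
and the sublinear rate for both of its algorithms (Theorems~\ref{th:one}
and~\ref{th:two}). All of them follow from one summability estimate. Besides the
definition of convexity, the argument uses only the quadratic upper bound for a
function with Lipschitz gradient and the monotone convergence theorem.
\item[(b)] With no extra work, the constrained result holds for block separable
convex terms, such as group norms and indicators of balls, and for a family of
optimality measures containing that of \cite{PN}.
\end{enumerate}

\noindent\textbf{Content.} Section~\ref{sec:unc} contains two general lemmas and
the unconstrained theorem. Section~\ref{sec:con} proves the constrained theorem.
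Section~\ref{sec:ex}, which is not needed for the proofs, gives a case of equality.

\medskip
\noindent\textbf{Notation.} A vector $x\in\R^n$ is split into blocks
$x_i\in\R^{n_i}$, $i=1,\dots,N$. The matrix $U_i$ embeds the $i$th block in $\R^n$,
and $\nabla_if=U_i^T\nabla f$. The norm $\norm{\cdot}$ is Euclidean. For
$K\in\R^N$ with positive entries, $\norm{x}_K^2=\sum_iK_i\norm{x_i}^2$.

\section{Unconstrained composite minimization}\label{sec:unc}

We state the problem and two lemmas relative to an arbitrary subspace
$S\subseteq\R^n$, so that they also serve in Section~\ref{sec:con}. The
unconstrained case is $S=\R^n$.

\subsection{Problem formulation}

Given a starting point $x^0\in\dom h$, consider
\begin{equation}\label{eq:prob}
F^*=\inf_{x\in X}F(x),\qquad F=f+h,\qquad X=(x^0+S)\cap\dom h .
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{as:base}
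The function $f:\R^n\to\R$ is continuously differentiable, $F^*>-\infty$, and
$h(x)=\sum_{i=1}^Nh_i(x_i)$, where each $h_i:\R^{n_i}\to\R\cup\{+\infty\}$ is
proper, convex and lower semicontinuous.
\end{assumption}

A point $x\in X$ is \emph{stationary} if
\begin{equation}\label{eq:stat}
\ell(s;x):=\langle\nabla f(x),s\rangle+h(x+s)-h(x)\ge0\qquad\forall s\in S .
\end{equation}
For $S=\R^n$ this says $0\in\nabla f(x)+\partial h(x)$. For $S=\{s:a^Ts=0\}$ it is
equivalent to the condition used in \cite{PN},
\[
0\in\nabla f(x)+\partial h(x)+\lambda a\quad\text{for some }\lambda\in\R,
\]
whenever $h$ is a finite convex function plus a polyhedral one. This covers both
the real-valued $h$ assumed there and the box indicators in its examples. The
equivalence is the sum rule, applied to $h$ and the indicator of $x^0+S$: for convex
functions that are each finite or polyhedral, the subdifferential of the sum is the
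sum of the subdifferentials at every point of their common domain
\cite[Theorem~23.8]{Roc70}.

\subsection{The 1-random coordinate descent algorithm}

At a point $x\in X$, the model of block $i$ with curvature $c>0$ is
\[
m_i(u;c)=\langle\nabla_if(x),u\rangle+\frac c2\norm{u}^2+h_i(x_i+u)-h_i(x_i),
\qquad u\in\R^{n_i}.
\]
It is nondecreasing in $c$. As a function of $u$ it is lower semicontinuous,
strongly convex and zero at the origin. Hence all model minimizers below exist and
are unique, and the minimum values are nonpositive.

\begin{assumption}\label{as:one}
There are $L_i>0$ with $\norm{\nabla_if(x+U_iu)-\nabla_if(x)}\le L_i\norm{u}$ for
all $i$, $x$ and $u$.
\end{assumption}

\begin{center}
\fbox{\parbox{0.88\textwidth}{\textbf{Algorithm (1-RCD)} \cite{PN}. At $x=x^k$:\\
1. Draw $i\in\{1,\dots,N\}$ uniformly, independently of the past.\\
2. Let $u$ minimize $m_i(u;L_i)$ and put $x^{k+1}=x+U_iu$.}}
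\end{center}

For $K\in\R^N$ with positive entries, define the full model, its minimizer and its
decrease:
\begin{gather*}
m_K(s;x)=\sum_{i=1}^Nm_i(s_i;K_i)=\ell(s;x)+\frac12\norm{s}_K^2,\\
d_K(x)=\arg\min_{s\in S}m_K(s;x),\qquad
\Delta_K(x)=-\min_{s\in S}m_K(s;x)\ge0 .
\end{gather*}
The unconstrained optimality measure of \cite{PN} equals
$M_1(x,L)=\norm{d_L(x)}_L$.

We use convexity in the following form: if $\varphi$ is convex and $\varphi(0)=0$,
then
\begin{equation}\label{eq:cvx}
\varphi(tu)\le t\varphi(u)\qquad\forall t\in[0,1],\ u\in\dom\varphi .
\end{equation}

\begin{lemma}\label{lem:measure}
\emph{(i)} For every $x\in X$ we have $\norm{d_K(x)}_K^2\le2\Delta_K(x)$.

\noindent\emph{(ii)} If $z^k\in X$, $z^k\to z$ and $\Delta_K(z^k)\to0$, then $z$ is
stationary.
\end{lemma}

\begin{proof}
(i) Let $d=d_K(x)$ and $0<t<1$. By minimality and \eqref{eq:cvx},
\[
\ell(d;x)+\tfrac12\norm{d}_K^2\le m_K(td;x)\le t\,\ell(d;x)+\tfrac{t^2}2\norm{d}_K^2 .
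\]
Thus $\ell(d;x)\le-\frac{1+t}2\norm{d}_K^2$, and letting $t\to1$ gives
$m_K(d;x)\le-\frac12\norm{d}_K^2$.

(ii) For $y\in X$, the inequality $-\Delta_K(z^k)\le m_K(y-z^k;z^k)$ reads
\[
h(z^k)\le\Delta_K(z^k)+\langle\nabla f(z^k),y-z^k\rangle
+\tfrac12\norm{y-z^k}_K^2+h(y).
\]
Let $k\to\infty$. Lower semicontinuity of $h$ gives $z\in X$ and $m_K(y-z;z)\ge0$.
Now let $s\in S$ with $\ell(s;z)<\infty$, and take $y=z+ts$ with $0<t<1$. By
\eqref{eq:cvx}, $0\le\ell(s;z)+\frac t2\norm{s}_K^2$. Letting $t\to0$ gives
\eqref{eq:stat}.
\end{proof}

\subsection{Convergence of Algorithm (1-RCD)}

In both algorithms each iterate takes finitely many values, so the expectations at
any fixed iteration are finite sums.

\begin{lemma}\label{lem:sum}
Let $p>0$, and suppose that the random iterates $x^k\in X$ satisfy
\[
F(x^{k+1})\le F(x^k),\qquad
E\big[F(x^k)-F(x^{k+1})\mid x^k\big]\ge p\,\Delta_K(x^k)\qquad\forall k\ge0 .
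\]
Then $F(x^k)$ converges, and
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty E\big[\norm{d_K(x^k)}_K^2\big]
\le2\sum_{k=0}^\infty E\big[\Delta_K(x^k)\big]\le\frac2p\big(F(x^0)-F^*\big).
\end{equation}
Almost surely, $d_K(x^k)\to0$ and all accumulation points of $x^k$ are stationary.
\end{lemma}

\begin{proof}
The sequence $F(x^k)$ is nonincreasing and bounded below. Taking expectations and
telescoping gives the second inequality in \eqref{eq:sum}; the first is
Lemma~\ref{lem:measure}(i). By monotone convergence $\sum_k\Delta_K(x^k)$ has
finite expectation, so $\Delta_K(x^k)\to0$ almost surely. On this event, apply
Lemma~\ref{lem:measure}(i) to the whole sequence and Lemma~\ref{lem:measure}(ii) to
each convergent subsequence.
\end{proof}

\begin{theorem}\label{th:one}
Let $S=\R^n$ and let Assumptions~\ref{as:base} and~\ref{as:one} hold. The iterates
of (1-RCD) have the following properties.
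\begin{enumerate}
\item[(i)] $F(x^k)$ converges, and $M_1(x^k,L)\to0$ almost surely.
\item[(ii)] Almost surely, all accumulation points of $x^k$ are stationary.
\item[(iii)] For all $k\ge0$,
\[
\min_{0\le l\le k}E\big[M_1(x^l,L)^2\big]\le\frac{2N\,(F(x^0)-F^*)}{k+1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Integrating the Lipschitz bound along a segment gives
$F(x+U_iu)-F(x)\le m_i(u;L_i)$. So updating block $i$ lowers $F$ by at least
$\delta_i=-\min_um_i(u;L_i)\ge0$. The full model separates over the blocks, whence
$\sum_i\delta_i=\Delta_L(x)$. Lemma~\ref{lem:sum} therefore applies with $K=L$ and
$p=1/N$. For (iii), bound the least of the first $k+1$ terms in \eqref{eq:sum} by
their average.
\end{proof}

\section{Linearly constrained composite minimization}\label{sec:con}

We now minimize $F$ subject to $a^Tx=b$, starting from a feasible $x^0$. This is
problem \eqref{eq:prob} with $S=\{s:a^Ts=0\}$. Let $N\ge2$ and write
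$\nabla_{ij}f=(\nabla_if,\nabla_jf)$.

\begin{assumption}\label{as:two}
For $i\ne j$ there are $L_{ij}=L_{ji}>0$ such that, for all $x$, $u$ and $v$,
\[
\norm{\nabla_{ij}f(x+U_iu+U_jv)-\nabla_{ij}f(x)}\le L_{ij}\norm{(u,v)} .
\]
\end{assumption}

\subsection{The 2-random coordinate descent algorithm}

At $x\in X$, the model decrease available to the pair $\{i,j\}$ is
\begin{equation}\label{eq:pair}
\delta_{ij}(x)=-\min\big\{m_i(u;L_{ij})+m_j(v;L_{ij}):\ a_i^Tu+a_j^Tv=0\big\}\ge0 .
\end{equation}

\begin{center}
\fbox{\parbox{0.88\textwidth}{\textbf{Algorithm (2-RCD)} \cite{PN}. At $x=x^k$:\\
1. Draw one of the $N(N-1)/2$ pairs $\{i,j\}$ uniformly, independently of the past.\\
2. Let $(u,v)$ be the minimizer in \eqref{eq:pair} and put $x^{k+1}=x+U_iu+U_jv$.}}
\end{center}

As before, integrating the Lipschitz bound shows that the change in $F$ is at most
the model value. Hence $x^{k+1}\in X$ and
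\begin{equation}\label{eq:dec}
F(x^k)-F(x^{k+1})\ge\delta_{ij}(x^k)\ge0 .
\end{equation}
The constrained optimality measure of \cite{PN} equals
\[
M_2(x,\Gamma)=\norm{d_{N\Gamma}(x)}_\Gamma,\qquad
\Gamma_i=\frac1N\sum_{j=1}^NL_{ij},
\]
where the diagonal terms $L_{ii}$ may be given any nonnegative values.

\subsection{Convergence of Algorithm (2-RCD)}

All that is missing is a substitute for the identity $\sum_i\delta_i=\Delta_L(x)$.

\begin{lemma}\label{lem:pairs}
If $K_i\ge L_{ij}$ for all $i\neq j$, then
$\sum_{i<j}\delta_{ij}(x)\ge\Delta_K(x)$ for every $x\in X$.
\end{lemma}

\begin{proof}
Let $d=d_K(x)$ and $w_i=a_i^Td_i$. Since $\sum_iw_i=0$, we may put
$W=\sum_{w_j>0}|w_j|=\sum_{w_j<0}|w_j|$. For $i\ne j$ define
\[
t_{ij}=\begin{cases}
|w_j|/W&\text{if }w_iw_j<0,\\
1/(N-1)&\text{if }w_i=0,\\
0&\text{otherwise.}
\end{cases}
\]
Then $t_{ij}\ge0$ and $\sum_{j\ne i}t_{ij}=1$ for each $i$. Moreover
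$t_{ij}w_i+t_{ji}w_j=0$: the two terms cancel if $w_iw_j<0$, and both vanish
otherwise. So $(t_{ij}d_i,\,t_{ji}d_j)$ is feasible in \eqref{eq:pair}. Using
$L_{ij}\le\min\{K_i,K_j\}$ and then \eqref{eq:cvx}, we get
\[
-\delta_{ij}(x)\le m_i(t_{ij}d_i;K_i)+m_j(t_{ji}d_j;K_j)
\le t_{ij}\,m_i(d_i;K_i)+t_{ji}\,m_j(d_j;K_j).
\]
Sum over $i<j$. On the right, $m_i(d_i;K_i)$ has total coefficient
$\sum_{j\ne i}t_{ij}=1$, so the sum is $m_K(d;x)=-\Delta_K(x)$.
\end{proof}

\begin{theorem}\label{th:two}
Let $S=\{s:a^Ts=0\}$ and let Assumptions~\ref{as:base} and~\ref{as:two} hold. The
iterates of (2-RCD) have the following properties.
\begin{enumerate}
\item[(i)] $F(x^k)$ converges, and $M_2(x^k,\Gamma)\to0$ almost surely.
\item[(ii)] Almost surely, all accumulation points of $x^k$ are stationary.
\item[(iii)] For all $k\ge0$,
\[
\min_{0\le l\le k}E\big[M_2(x^l,\Gamma)^2\big]\le\frac{(N-1)(F(x^0)-F^*)}{k+1}.
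\]
\end{enumerate}
More generally, for every $K$ with $K_i\ge\max_{j\ne i}L_{ij}$ for all $i$,
\begin{equation}\label{eq:main}
\sum_{k=0}^\infty E\big[\norm{d_K(x^k)}_K^2\big]\le N(N-1)\big(F(x^0)-F^*\big).
\end{equation}
\end{theorem}

\begin{proof}
Average \eqref{eq:dec} over the pairs and use Lemma~\ref{lem:pairs}. This verifies
the hypotheses of Lemma~\ref{lem:sum} with $p=2/(N(N-1))$, which gives
\eqref{eq:main} and (ii). The choice $K=N\Gamma$ is admissible, and for it
$\norm{d_K(x)}_K^2=N\,M_2(x,\Gamma)^2$. So Lemma~\ref{lem:sum} also gives (i), and
\eqref{eq:main} gives (iii).
\end{proof}

The corresponding results of \cite[Section~3.2]{PN} have $N$ in place of $N-1$ and
require $h$ to be separable in all $n$ coordinates. That requirement comes from the
superadditivity lemma, which compares a step with a sum of sign-compatible pieces.
The comparison can fail inside a block: for the Euclidean norm,
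$\norm{(1,1)}<\norm{(1,0)}+\norm{(0,1)}$. The pieces in Lemma~\ref{lem:pairs} are
sign-compatible too, but in each block they are multiples of one vector, and this
is why \eqref{eq:cvx} suffices.

Since all $\delta_i$ and $\delta_{ij}$ are nonnegative, both proofs also work for
nonuniform sampling with positive probabilities. One takes $p$ in
Lemma~\ref{lem:sum} to be the smallest of them.

\section{A worst-case example}\label{sec:ex}

The constant in \eqref{eq:main} cannot be lowered for any $N\ge2$. Take scalar
blocks, the constraint $\sum_ix_i=0$, and
\[
f(x)=\tfrac12\norm{x}^2,\qquad h(x)=\sum_{i\ge3}|x_i|,\qquad L_{ij}=K_i=1,\qquad
x^0=(1,-1,0,\dots,0).
\]
Then $F(x^0)=1$ and $F^*=F(0)=0$. The models are exact, so $d_K(x)=-x$ on $X$. At
$x^0$, a move $(u,-u)$ in a pair other than $\{1,2\}$ changes $F$ by
$u^2+|u|\pm u$ or by $u^2+2|u|$, which is positive for $u\ne0$. The method
therefore stays at $x^0$ until it draws $\{1,2\}$, and then moves to $0$ and remains
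there. With $p=2/(N(N-1))$, the left side of \eqref{eq:main} is
$\sum_{k\ge0}2(1-p)^k=N(N-1)$, so equality holds.

\end{document}
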